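\documentclass[]{elsarticle}
\usepackage{amsthm,amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{assume}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\TV}{d_{TV}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\allowdisplaybreaks

\begin{document}

\begin{frontmatter}
\title{From bounded responses to linear models: an exact reduction for Beta regression in any dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Beta regression is the standard model for responses in the unit interval. Its log-likelihood is not concave, and its high-dimensional theory has been developed one estimator at a time, under a known precision and a bounded linear predictor.
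We show that the model reduces exactly to the linear model. An explicit randomized transformation of each response returns the linear predictor plus an independent standard logistic error, whatever the design, the dimension and the size of the coefficients. Every procedure for that linear model therefore has a counterpart in Beta regression with the same distribution.
The logistic error is optimal: an error law can be obtained at every precision if and only if it is the logistic law convolved with further noise. Exact reductions also exist for the probit, complementary log-log, log-log and log links, and none exists for the cauchit link.
When the precision is unknown, we prove a reduction in total variation, transfer the guarantee of an arbitrary prediction method at no first-order cost, and construct confidence intervals with finite-sample coverage for every full-rank design with $p<n$. These intervals have the optimal order of length even when $p$ is proportional to $n$, provided the means are not concentrated near the boundary.
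\end{abstract}

\begin{keyword}
Beta regression, bounded response, comparison of experiments, high dimensions, unknown precision, finite-sample inference.
\end{keyword}
\end{frontmatter}

\section{Introduction}

Proportions and rates that do not come from counts appear throughout ecology, medicine, education and finance. The usual tool for relating them to covariates is Beta regression \cite{ferrari2004,cribari2010}, which respects the range of the response and lets the variance depend on the mean. The price is a likelihood that lies outside the generalized linear family. Small-sample inference has relied on higher-order corrections with a fixed number of covariates \cite{ferrari2011,bayer2013}, and tractability has motivated replacements for the Beta distribution itself \cite{lee2025,lederman2026}.

High-dimensional theory is recent. Mai \cite{mai2025} studies a fractional posterior under the Horseshoe prior and gives concentration rates in R\'enyi divergence. Ramezani and Slawski \cite{ramezani2025} bound the $\ell_1$ error of those stationary points of the penalized likelihood that lie near the truth, and they examine debiased intervals by simulation. Both analyses take the precision as known and the linear predictor as bounded. For post-selection inference, Shen et al.\ \cite{shen2026} work with an approximate linear model derived from the likelihood.

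Our starting point is the benchmark used in \cite{mai2025}, the Lasso applied to $\logit y$. It performs poorly there, and this is attributed to the unsuitability of a linear model. Indeed, if $\eta$ is the linear predictor and $\phi$ the precision, the mean of $\logit y$ behaves like $-e^{-\eta}/\phi$ as $\eta\to-\infty$. We ask whether the obstacle is the linear model or only this choice of transformation.

It is only the transformation. We construct from $y$, $\phi$ and three auxiliary random draws a variable $W$ such that $W-\eta$ is \emph{exactly} standard logistic, for all $\eta$ and all $\phi$ (Theorem~\ref{thm_exact}). In the terminology of Blackwell \cite{blackwell1953,torgersen1991}, Beta regression is at least as informative as linear regression with logistic errors. We then determine all error laws that can be produced at every precision, and find that the logistic law is the best one (Theorem~\ref{thm_opt}). We also settle the existence of such a reduction for each of the six links of the \texttt{betareg} package (Theorem~\ref{thm_link}).

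In practice the precision is unknown. We handle this through a monotonicity property: $W$ is more dispersed than a logistic variable when the trial precision is too large, and less dispersed when it is too small. This identifies the precision globally, with no consistent estimate of the coefficients. It yields a reduction in total variation (Theorem~\ref{thm_unknown}), intervals with finite-sample coverage (Theorem~\ref{thm_ci}), and a transfer principle that covers $p\gg n$ and nonparametric predictors (Theorem~\ref{thm_black}). To our knowledge none of these results was available before.

Several ingredients are classical. At the true precision, the identity \eqref{eq_key} below is a case of the Cifarelli--Regazzini identity \cite{cifarelli1990}. Proposition~\ref{prop_dir} uses the beta--gamma independence property \cite{lukacs1955}. Randomized decompositions of Beta and gamma variables are studied in data thinning \cite{dharamshi2023}, and approximate reductions between noise models, built from signed kernels, in \cite{lou2024}. Deconvolution by imaginary shifts appears in \cite{stefanski1989}. Our intervals take a union over a confidence set for the nuisance parameter, as in \cite{berger1994}.

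Section~\ref{sc_method} presents the model and the method, and Section~\ref{sc_gibbs} describes the resulting Gibbs sampler. Section~\ref{sc_theory} states the theoretical results and Section~\ref{sc_disc} discusses their limits. Proofs are collected in \ref{sc_proofs}.

\section{Problem and Method}
\label{sc_method}

\subsection{Beta regression}

Let $\sigma(x)=1/(1+e^{-x})$, so that $\ell=\sigma'$ is the standard logistic density. We observe independent responses
\begin{equation}
\label{eq_model}
y_i\sim \mathrm{Beta}\big(\mu_i\phi_0,(1-\mu_i)\phi_0\big),\qquad \mu_i=\sigma(\eta_i),\qquad i=1,\dots,n,
\end{equation}
and write $P_{\eta,\phi_0}$ for their joint law. In the regression model $\eta=X\beta_0$, where $X$ is an $n\times p$ matrix. Unless stated otherwise, $\eta\in\R^n$ is arbitrary and we condition on the design. Throughout, $\varepsilon$ denotes a standard logistic variable or a vector of independent ones. Its variance is $\pi^2/3$. The letter $Z$ denotes an independent standard Gaussian variable or vector, and $\|\cdot\|$ is the Euclidean norm.

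\subsection{A linearizing transformation}

Independently for each $i$, draw $I_i\sim\mathrm{Bernoulli}(y_i)$ and two independent standard exponential variables $E_i,E_i'$. Set $\tilde y_i=y_i$ if $I_i=0$, and $\tilde y_i=1-y_i$ if $I_i=1$. For a trial precision $\phi>0$, define
\begin{equation}
\label{eq_W}
\begin{aligned}
D_i(\phi)&=\phi\log\Big(1+\frac{e^{E_i/(\phi+1)}-1}{\tilde y_i}\Big),\\
W_i(\phi)&=(2I_i-1)\log\Big(1+\frac{D_i(\phi)}{E_i'}\Big).
\end{aligned}
\end{equation}
The same auxiliary draws are used for all $\phi$. If $\phi_0$ is known, the method is to analyze $W(\phi_0)$ as the response of a linear model.

\subsection{Unknown precision}
\label{sc_unknown}

Suppose that $\phi_0$ lies in a given interval $[\phi_-,\phi_+]\subset(0,\infty)$. The \emph{grid of mesh $h$} is the set of points $\phi_-e^{kh}$, $k=0,1,\dots$, in this interval. Below, the maximum of an empty set of precisions is taken to be $\phi_-$.

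\paragraph{The case $p<n$}
Let $X$ have rank $p$. Put $M=\mathbb I_n-X(X^\top X)^{-1}X^\top$ and $Q(\phi)=\|MW(\phi)\|^2$. We estimate the precision by
\begin{equation}
\label{eq_phihat}
\hat\phi=\max\big\{\phi\in[\phi_-,\phi_+]:\ Q(\phi)\le (n-p)\pi^2/3\big\}.
\end{equation}

To form an interval for $v^\top\beta_0$ at level $1-\gamma$, let $q(u)$ be the $u$-quantile of $\|M\varepsilon\|^2$. Let $\mathcal G_0$ be the grid of mesh $n^{-1/5}$, and define
\begin{align*}
\underline\phi&=\max\big\{\phi\in\mathcal G_0:\ Q(\phi)<q\big(\gamma/(6|\mathcal G_0|)\big)\big\},\\
\mathcal C&=\big\{\phi\in[\underline\phi,\phi_+]:\ q(\gamma/6)\le Q(\phi)\le q(1-\gamma/6)\big\}.
\end{align*}
Put $c_v=X(X^\top X)^{-1}v$, and let $k_v$ be the $(1-\gamma/2)$-quantile of $|c_v^\top\varepsilon|$. The interval is
\begin{equation}
\label{eq_ci}
J_v=\Big[\inf_{\phi\in\mathcal C}c_v^\top W(\phi)-k_v,\ \sup_{\phi\in\mathcal C}c_v^\top W(\phi)+k_v\Big],
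\end{equation}
and it is empty if $\mathcal C$ is empty. The quantiles $q(u)$ and $k_v$ involve no unknown parameter.

\paragraph{The general case}
Split the sample into halves $\cT$ and $\cV$, with $n$ even. Write $\|f\|_\cV^2$ for the average of $f_i^2$ over $\cV$. Let $\mathcal A:\R^\cT\to\R^\cV$ be any prediction method, which may use the whole design. For $\phi'$ in the grid $\mathcal G_1$ of mesh $1/n$, compute $f_{\phi'}=\mathcal A(W_\cT(\phi'))$. Then set
\begin{equation}
\label{eq_phitilde}
R(\phi)=\min_{\phi'\in\mathcal G_1}\|W(\phi)-f_{\phi'}\|_\cV^2,
\qquad
\tilde\phi=\max\{\phi\in\mathcal G_1:\ R(\phi)\le\pi^2/3\}.
\end{equation}
Let $\tilde f$ be a candidate $f_{\phi'}$ that attains the minimum in $R(\tilde\phi)$.

\section{Posterior inference via Gibbs Sampler}
\label{sc_gibbs}

The P\'olya--Gamma sampler of \cite{mai2025} is derived from the kernel $e^{\phi y\eta}(1+e^\eta)^{-\phi}$. This is a binomial quasi-likelihood. It is not proportional to the Beta likelihood, which is of order $e^{-|\eta|}$ in both tails for every $y$.

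After the transformation, P\'olya--Gamma sampling is exact. By Theorem~\ref{thm_exact}, the likelihood of $W=W(\phi_0)$ is $\prod_i\ell(W_i-X_i^\top\beta)$, which is log-concave. Moreover, $\ell(x)^\alpha$ is proportional to $\E e^{-\omega x^2/2}$ with $\omega\sim\mathrm{PG}(2\alpha,0)$ \cite{polson2013}. Let $\Lambda$ be the diagonal matrix of conditional prior variances under the Horseshoe prior. For any $\alpha\in(0,1]$, the $\alpha$-fractional posterior given $W$ is then sampled as follows.
\begin{itemize}
\item Step 1. Draw $\omega_i\sim\mathrm{PG}(2\alpha,W_i-X_i^\top\beta)$ and put $\Omega=\mathrm{diag}(\omega_i)$.
\item Step 2. Draw $\beta\sim\mathcal N(VX^\top\Omega W,V)$, where $V=(X^\top\Omega X+\Lambda^{-1})^{-1}$.
\item Step 3. Update the shrinkage scales as in \cite{makalic2016}.
\end{itemize}
The target is the posterior given $W$, not the posterior given $y$.

\section{Theoretical result}
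\label{sc_theory}

\subsection{The exact reduction}

The first result needs no assumption beyond the model.

\begin{theorem}
\label{thm_exact}
For every $\eta\in\R^n$ and $\phi_0>0$,
\[
W(\phi_0)=\eta+\varepsilon,
\]
where $\varepsilon_1,\dots,\varepsilon_n$ are independent standard logistic variables. Moreover, for all $\phi,\phi'>0$,
\begin{equation}
\label{eq_lip}
\|W(\phi)-W(\phi')\|_\infty\le|\log(\phi/\phi')| .
\end{equation}
\end{theorem}

Hence any estimator, test, confidence set or selection rule for the linear model with logistic errors has exactly the same distribution when it is applied to $W(\phi_0)$. The transformation costs $O(n)$ operations. In particular, for every parameter set and every loss, the minimax risk of Beta regression with known precision is at most that of this linear model. The theorem holds conditionally on $\eta$, so it also applies to random designs and random effects.

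Compositional responses admit a similar reduction.

\begin{prop}
\label{prop_dir}
Let $y\sim\mathrm{Dirichlet}(\phi_0\mu_1,\dots,\phi_0\mu_d)$ with $\sum_k\mu_k=1$. Draw $T\sim\mathrm{Gamma}(\phi_0,1)$ and standard exponential variables $E_1,\dots,E_d$, all independently. Then
\[
-\log\big\{\phi_0\log\big(1+E_k/(Ty_k)\big)\big\}-\log\mu_k,\qquad k=1,\dots,d,
\]
are independent standard Gumbel variables.
\end{prop}

It is natural to ask whether the error could be made smaller, or Gaussian. Given a link $g$, call the law of a real variable $\xi$ \emph{attainable at precision $\phi$} if a single Markov kernel maps $\mathrm{Beta}(\mu\phi,(1-\mu)\phi)$ to the law of $g(\mu)+\xi$ for all $\mu\in(0,1)$.

\begin{theorem}
\label{thm_opt}
Let $g=\logit$.
\begin{enumerate}
\item[(i)] The law of $\xi$ is attainable at every precision if and only if it is the law of $\varepsilon+\xi'$ for some $\xi'$ independent of $\varepsilon$.
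\item[(ii)] If it is attainable at some precision, then each of $\xi$ and $-\xi$ is distributed as a standard Gumbel variable plus an independent variable. In particular, $\xi$ is not Gaussian and its variance is at least $\pi^2/6$.
\end{enumerate}
\end{theorem}

So every reduction that delivers one error law at all precisions can be reproduced from ours by adding noise. A reduction tailored to a single precision can at best halve the error variance.

\subsection{Other links}

\begin{assume}
\label{as_link}
The function $G=g\circ\sigma$ extends analytically to the strip $\mathcal S=\{w+i\theta:\ w\in\R,\ |\theta|<\pi\}$. For some constant $K$, and with $d=\pi-|\theta|$,
\[
|G'(w+i\theta)|\le K/d,\qquad \{\operatorname{Im}G(w+i\theta)\}^2\le K\log(2\pi/d).
\]
\end{assume}

\begin{theorem}
\label{thm_link}
Under Assumption~\ref{as_link}, there is $\tau>0$, depending only on $K$, such that the law of $\tau(\varepsilon+Z)$ is attainable at every precision. The assumption holds for the probit, complementary log-log, log-log and log links. For the cauchit link, no law is attainable at any precision.
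\end{theorem}

\subsection{Unknown precision}

We return to the logit link.

\begin{assume}
\label{as_range}
The precision $\phi_0$ belongs to the given interval $[\phi_-,\phi_+]$.
\end{assume}

From now on, the positive constants $c,C$ depend only on $\phi_-,\phi_+$ and, where these appear, on $\gamma,\delta\in(0,1)$. They never depend on $n$, $p$, $X$ or $\eta$. The information about the precision is measured by
\[
\nu=\frac1n\sum_{i=1}^nM_{ii}\,\mu_i(1-\mu_i),
\qquad
\nu_\cV=\frac2n\sum_{i\in\cV}\mu_i(1-\mu_i).
\]
Suppose, for example, that $p\le(1-\epsilon)n$ and that all but $\epsilon n/2$ of the $\eta_i$ lie in $[-K,K]$. Then $\nu\ge\epsilon\,\ell(K)/2$, whatever the leverages and the remaining predictors.

Some quantity of this kind is unavoidable. In the intercept-only model, the parameters $(\mu,\phi)$ and $(\mu\phi/\phi',\phi')$ give the same first shape parameter. Their likelihood ratio tends to one in probability as $\mu\to0$, although their intercepts differ in the limit by $\log(\phi'/\phi)$.

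\begin{theorem}
\label{thm_unknown}
Let Assumption~\ref{as_range} hold, let $\eta=X\beta_0$, and let $X$ have rank $p<n$. For every $\tau>0$,
\[
\TV\Big(\mathrm{Law}\big(W(\hat\phi)+\tau Z\big),\ \mathrm{Law}\big(X\beta_0+\varepsilon+\tau Z\big)\Big)
\le\frac{C}{\nu\tau}+\frac{C}{\nu^4n}.
\]
\end{theorem}

When $\nu$ is bounded below, the added noise needed for a given accuracy does not grow with $n$ or $p$. Every decision problem with bounded loss therefore transfers without knowledge of $\phi_0$, including designs in which no $\eta_i$ can be estimated consistently. For coverage, no approximation is needed.

\begin{theorem}
\label{thm_ci}
In the setting of Theorem~\ref{thm_unknown}, for every $n$, $\beta_0$ and $v\neq0$,
\[
\PP(v^\top\beta_0\in J_v)\ge1-\gamma .
\]
If $\nu\ge Cn^{-1/5}$, then with probability at least $1-\delta$,
\[
\mathrm{length}(J_v)\le\frac C\nu\sqrt{v^\top(X^\top X)^{-1}v}.
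\]
Conversely, take any interval with coverage $1-\gamma$ for all $\beta_0$, even one that uses $\phi_0$. At every $\beta_0$, its length is at least $c\sqrt{v^\top(X^\top X)^{-1}v}$ with probability at least $1-3\gamma$.
\end{theorem}

The next result places no restriction on the dimension or on the form of $\eta$.

\begin{theorem}
\label{thm_black}
Let Assumption~\ref{as_range} hold. For $r>0$, put
\[
\delta_r=\PP\big(\|\mathcal A(\eta_\cT+\varepsilon_\cT)-\eta\|_\cV>r\big),\qquad \rho=r^2+n^{-1/2}.
\]
If $\rho\le c\nu_\cV^2$, then with probability at least $1-\delta-\delta_r$,
\[
|\log(\tilde\phi/\phi_0)|\le\frac{C\rho}{\nu_\cV},
\qquad
\|\tilde f-\eta\|_\cV\le r+\frac{C\rho}{\nu_\cV}+\frac{C\log n}{\sqrt n}.
\]
Moreover, for every $\tau>0$, the laws of $W(\tilde\phi)+\tau Z$ and $\eta+\varepsilon+\tau Z$ are within $\delta+\delta_r+C\sqrt n\rho/(\nu_\cV\tau)$ in total variation.
\end{theorem}

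The procedure does not use $r$, and $\mathcal A$ need not be stable or continuous. If $\nu_\cV$ is bounded below and $\log n/\sqrt n\ll r\ll1$, the error is $(1+o(1))r$. Thus neither the bounded response nor the unknown precision has a first-order cost relative to the linear model.

As an illustration we return to the transformed Lasso. Let $\hat\beta(\phi)$ minimize $\|W(\phi)-X\beta\|^2/(2n)+\lambda\|\beta\|_1$.

\begin{prop}
\label{prop_lasso}
Let Assumption~\ref{as_range} hold, and let the rows of $X$ be independent $\mathcal N(0,\Sigma)$ vectors. Suppose that $p\ge2$, $s^*\ge\max(1,\|\beta_0\|_0)$ and $s^*\log p\le cn$. Take $\lambda=A\sqrt{\log p/n}$ with $A$ large enough. Here $A,c,C$ may depend on the extreme eigenvalues of $\Sigma$, and $c,C$ on $A$. With probability at least $1-\delta$,
\[
\|\hat\beta(\phi_0)-\beta_0\|^2\le Cs^*\log p/n,
\]
whatever the size of $\beta_0$. If also $(1+\|\beta_0\|^2)(s^*\log p/n+n^{-1/2})\le c$ and $\mathcal A$ is the same Lasso fitted on $\cT$, then with probability at least $1-\delta$,
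\[
\|\hat\beta(\tilde\phi)-\beta_0\|^2\le C\big(s^*\log p+\|\beta_0\|^2\big)/n .
\]
\end{prop}

If $\|\beta_0\|_\infty$ is bounded, as in \cite{mai2025}, the term $\|\beta_0\|^2$ is absorbed into $s^*\log p$. In contrast with \cite{ramezani2025}, the optimization problem is convex, the guarantee is global, the precision is unknown, and the predictor is unbounded.

\section{Discussion and Conclusion}
\label{sc_disc}

A closed-form randomization turns Beta regression into linear regression with independent logistic errors, and no better error law is available at all precisions. Guarantees for the linear model can therefore be imported directly, with no new analysis of the Beta likelihood.

The reduction goes in one direction and loses information. The Fisher information about $\eta_i$ is $1/3$ in $W_i$, while in $y_i$ it is at most $1+\phi_0/4$. The loss is a constant factor, uniformly in $\eta$, but it is substantial when $\phi_0$ is large. Our optimality statements concern attainable error laws and rates, and we do not claim asymptotic efficiency. The procedures are randomized, and we have not studied them numerically.

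Theorem~\ref{thm_exact} applies observation by observation, so it allows known unequal precisions. Unknown covariate-dependent precisions are not covered, and neither are responses rounded to $0$ or $1$. It also remains open whether a best attainable error law exists at each fixed precision.

\appendix
\section{Proofs}
\label{sc_proofs}

We write $t=\log(\phi/\phi_0)$ and $L=\log(\phi_+/\phi_-)$. Constants may change from line to line.

\subsection{Lemmas}

\begin{lemma}
\label{lm_law}
Consider one observation, with predictor $\eta$ and mean $\mu$, and let $W=W(\phi)$. There is a continuous function $h$ with $h(0)=\eta$ such that
\[
\PP(W\le x)=\sigma\big(x-h(x)\big),\qquad x\in\R.
\]
The function $h$ is nondecreasing if $\phi\ge\phi_0$ and nonincreasing if $\phi\le\phi_0$. If $\phi,\phi_0\in[\phi_-,\phi_+]$, then $\Var W-\pi^2/3$ has the sign of $t$ and
\[
|\Var W-\pi^2/3|\ge c_0|t|\,\mu(1-\mu),
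\]
where $c_0>0$ depends only on $\phi_-$ and $\phi_+$.
\end{lemma}

\begin{lemma}
\label{lm_peak}
If $\phi\ge\phi_0$, then $\PP(\|MW(\phi)\|\le r)\le\PP(\|M\varepsilon\|\le r)$ for every matrix $M$ and every $r>0$.
\end{lemma}

\begin{lemma}
\label{lm_fluct}
Let $Y_1(t),\dots,Y_n(t)$ be independent, continuously differentiable processes on an interval of length $L$ containing $0$. Suppose that $|Y_i(t)|\le|\varepsilon_i|+2L$ and $|Y_i'(t)|\le2$. Then, for every orthogonal projection $M$,
\[
\E\sup_t\big|\|MY(t)\|^2-\E\|MY(t)\|^2\big|^2\le Cn .
\]
\end{lemma}

\begin{lemma}
\label{lm_deconv}
Let $F$ be analytic on $\mathcal S$, with $|F(w+i\theta)|\le A(\theta)$ for a continuous integrable function $A$ on $(-\pi,\pi)$. Then, for every real $\eta$,
\[
\E\,\frac1{2\pi}\int_{-\pi}^{\pi}F(\eta+\varepsilon+i\theta)\,d\theta=F(\eta).
\]
\end{lemma}

\begin{lemma}
\label{lm_tv}
For all parameter values,
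\begin{align*}
\TV(P_{\eta,\phi},P_{\eta,\phi'})&\le\sqrt n\,|\log(\phi/\phi')|,\\
\TV(P_{\eta,\phi},P_{\eta',\phi})&\le\sqrt{1+\phi/4}\;\|\eta-\eta'\| .
\end{align*}
\end{lemma}

These lemmas are proved in \ref{sc_lemmas}. We also use two published results.

\begin{theorem}[\cite{bll1974}]
\label{thm_bll}
Let $f_1,\dots,f_k$ be nonnegative integrable functions on $\R$, with symmetric decreasing rearrangements $f_j^*$, and let $u_1,\dots,u_k\in\R^n$. Then
\[
\int\prod_jf_j(u_j^\top x)\,dx\le\int\prod_jf_j^*(u_j^\top x)\,dx .
\]
\end{theorem}

\begin{theorem}[Theorem 1 in \cite{rwy2010}]
\label{thm_rwy}
Let $X$ have independent $\mathcal N(0,\Sigma)$ rows. There are universal constants $c_1,c_2>0$ such that, with probability at least $1-c_1e^{-c_2n}$, all $u\in\R^p$ satisfy
\[
\frac{\|Xu\|}{\sqrt n}\ge\frac14\|\Sigma^{1/2}u\|-9\max_j\Sigma_{jj}^{1/2}\sqrt{\frac{\log p}{n}}\,\|u\|_1 .
\]
\end{theorem}

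\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{thm_exact}]
The coordinates of $W(\phi)$ are independent. At $\phi=\phi_0$, the function $h$ of Lemma~\ref{lm_law} is both nondecreasing and nonincreasing, so it equals $\eta_i$. This proves the first claim.

For the second, let $f(x)=\log\{1+(e^x-1)/\tilde y_i\}$. Then $f(0)=0$, and $f'(x)=e^x/(e^x-1+\tilde y_i)$ is positive and decreasing on $[0,\infty)$. Hence $0<xf'(x)/f(x)\le1$ for $x>0$. With $x=E_i/(\phi+1)$,
\[
\frac{d\log D_i}{d\log\phi}=1-\frac{\phi}{\phi+1}\,\frac{xf'(x)}{f(x)}\in(0,1),
\qquad
\frac{d|W_i|}{d\log D_i}=\frac{D_i}{D_i+E_i'}\in(0,1).
\]
The sign of $W_i$ does not depend on $\phi$, so \eqref{eq_lip} follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_dir}]
The variables $Ty_k$ are independent and $\mathrm{Gamma}(\phi_0\mu_k,1)$. So the variables $U_k=\phi_0\log(1+E_k/(Ty_k))$ are independent, and
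\[
\PP(U_k>u)=\E\exp\{-Ty_k(e^{u/\phi_0}-1)\}=e^{-\mu_ku}.
\]
Thus $-\log(\mu_kU_k)$ is standard Gumbel.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_opt}]
Sufficiency in (i) follows by adding $\xi'$ to $W(\phi)$.

Now suppose that $\xi$ is attainable at $\phi$. Let $k_{\phi,y}$ be the characteristic function of the output of the kernel given $y$, and let $w_{\phi,y}$ be that of $W(\phi)$ given $y$. Write $\hat\xi$ for the characteristic function of $\xi$. That of $\varepsilon$ is $\hat\ell(u)=\Gamma(1+iu)\Gamma(1-iu)$, which has no real zeros.

Fix $u$. Under $\mathrm{Beta}(\mu\phi,(1-\mu)\phi)$, both $k_{\phi,y}(u)\hat\ell(u)$ and $\hat\xi(u)w_{\phi,y}(u)$ have expectation $e^{iu\eta}\hat\xi(u)\hat\ell(u)$. For fixed $\phi$, these distributions form an exponential family in $\logit y$ whose natural parameter ranges over $(0,\phi)$, so the family is complete. Applying completeness for rational $u$ and then using continuity, we obtain, for almost every $y$,
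\begin{equation}
\label{eq_complete}
k_{\phi,y}(u)=\frac{\hat\xi(u)}{\hat\ell(u)}\,w_{\phi,y}(u)\qquad\text{for all }u\in\R.
\end{equation}

For (i), let $\phi\to0$, choosing each time a point $y\in[1/3,2/3]$ at which \eqref{eq_complete} holds. By \eqref{eq_W}, $D(\phi)\le\phi\log(3e^{E})\to0$, so $w_{\phi,y}(u)\to1$. Thus $\hat\xi/\hat\ell$ is continuous and is a pointwise limit of characteristic functions. By L\'evy's theorem it is a characteristic function, as required.

For (ii), fix $\phi$ and let $y\to0$ through points at which \eqref{eq_complete} holds. Put $b_y=\phi\log(1/y)$. Then $\PP(I=0\mid y)\to1$, and on $\{I=0\}$ we have $D(\phi)/b_y\to1$. Hence $W(\phi)+\log b_y$ converges in law to $\log E'$, whose characteristic function is $\Gamma(1+iu)$. Multiplying \eqref{eq_complete} by $e^{iu\log b_y}$ and passing to the limit shows that $\hat\xi(u)/\Gamma(1-iu)$ is a characteristic function. Since $\Gamma(1-iu)$ is the characteristic function of the standard Gumbel law, the claim for $\xi$ follows.

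The symmetry $y\mapsto1-y$ gives the claim for $-\xi$. The Gumbel variance is $\pi^2/6$, and by Cram\'er's theorem a Gaussian law has only Gaussian factors.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_link}]
\emph{The kernel.} By Theorem~\ref{thm_exact}, it suffices to map $\eta+\varepsilon$ to $G(\eta)+\tau(\varepsilon+Z)$. Let $f$ be the density of $\varepsilon+Z$. It is entire, and $\int f(x+z)\,dx=1$ for every complex $z$.

The modulus of the Gaussian density at $x+iv$ is $e^{v^2/2}$ times its value at $x$, and $|(\log\ell)'|\le1$. Therefore $|f(x+u+iv)|\le e^{|u|+v^2/2}f(x)$ for real $x,u,v$. Cauchy's estimate on circles of radius one then gives
\begin{equation}
\label{eq_fbound}
|f(x+u+iv)-f(x)|\le e^2\,|u+iv|\,e^{|u|+v^2}f(x).
\end{equation}
Define
\[
\mathcal K(x\mid w)=\frac1{2\pi\tau}\int_{-\pi}^{\pi}f\Big(\frac{x-G(w+i\theta)}\tau\Big)\,d\theta ,
\]
which is real by conjugate symmetry. Put $\lambda_\theta=\log(2\pi/d)$. Assumption~\ref{as_link} gives $|G(w+i\theta)-G(w)|\le K\lambda_\theta$. By \eqref{eq_fbound}, for all $x$ and $w$,
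\[
\left|\frac{\tau\,\mathcal K(x\mid w)}{f((x-G(w))/\tau)}-1\right|
\le\frac{e^2K}{2\pi\tau}\int_{-\pi}^\pi\lambda_\theta\,e^{(K/\tau+K/\tau^2)\lambda_\theta}\,d\theta .
\]
The right side tends to zero as $\tau\to\infty$. Choose $\tau$ so that it is at most one. Then $\mathcal K\ge0$, and $\int\mathcal K(x\mid w)\,dx=1$ by Fubini's theorem.

The function $F(z)=\tau^{-1}f((x-G(z))/\tau)$ is bounded by $\tau^{-1}e^{K\lambda_\theta/(2\tau^2)}$, which is integrable in $\theta$. Lemma~\ref{lm_deconv} gives $\E\,\mathcal K(x\mid\eta+\varepsilon)=\tau^{-1}f((x-G(\eta))/\tau)$, which is the required density.

\emph{Logarithmic links.} For the log link, $G(z)=-\log(1+e^{-z})$. For the complementary log-log link, $G(z)=\log\log(1+e^z)$, and the log-log link is its reflection $-G(-z)$. On $\mathcal S$, every logarithm here is taken at a point outside $(-\infty,0]$. So $G$ is analytic with $|\operatorname{Im}G|<\pi$. The gradient estimate for bounded harmonic functions gives $|G'|\le C/d$.

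\emph{Probit link.} Here $\Phi(G(z))=\sigma(z)$, where $\Phi$ is the standard normal distribution function. The Mills ratio
\[
\mathcal R(z)=\frac{\Phi(-z)}{\Phi'(z)}=\int_0^\infty e^{-zx-x^2/2}\,dx
\]
satisfies $|\mathcal R(z)|\le C/(1+|z|)$ for $\operatorname{Re}z\ge0$, by one integration by parts. Along any analytic continuation of $G$,
\[
G'=\frac{\sigma(1-\sigma)}{\Phi'(G)}=\sigma\,\mathcal R(G)=(1-\sigma)\,\mathcal R(-G).
\]
On $\mathcal S$, both $|\sigma|$ and $|1-\sigma|$ are at most $1/\cos(\theta/2)\le\pi/d$. Choosing between the last two expressions according to the sign of $\operatorname{Re}G$, we get
\[
|G'|\le\frac{C}{d\,(1+|G|)} .
\]
So $G$ has a finite limit at the end of any smooth path in $\mathcal S$ along which it is continued. Since $\Phi'$ has no zeros, $G$ continues along every such path, and the monodromy theorem extends it to $\mathcal S$. Finally, $|\partial_\theta(\operatorname{Im}G)^2|\le2|G||G'|\le C/d$, and integrating from $\theta=0$ gives the second bound in Assumption~\ref{as_link}.

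\emph{Cauchit link.} Put $a=\mu\phi$ and $b=\phi-a$, and let $\mu\to0$. On $\{y\le1/2\}$, the ratio of the Beta density with mean $\mu/2$ to that with mean $\mu$ is at least $\mathrm B(a,b)/\mathrm B(a/2,b+a/2)$, which tends to $1/2$. This event has probability tending to one, so the total variation distance between the two laws is at most $1/2+o(1)$.

On the other hand, $g(\mu)-g(\mu/2)\to\infty$ for $g(\mu)=\tan\{\pi(\mu-1/2)\}$. The distance between the laws of $g(\mu)+\xi$ and $g(\mu/2)+\xi$ therefore tends to one, for any $\xi$. A Markov kernel cannot increase total variation, so no law is attainable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_unknown}]
Put $\bar q=(n-p)\pi^2/3$ and $\Xi=n^{-1/2}\sup_\phi|Q(\phi)-\E Q(\phi)|$. Since $M\eta=0$, Lemma~\ref{lm_fluct} with $Y=W-\eta$ gives $\E\Xi^2\le C$. Next,
\[
\E Q(\phi)-\bar q=\sum_iM_{ii}\big\{\Var W_i(\phi)-\pi^2/3\big\}+\|M(\E W(\phi)-\eta)\|^2 .
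\]
By Theorem~\ref{thm_exact}, the last term lies in $[0,nt^2]$. Lemma~\ref{lm_law} then gives, for $\phi\in[\phi_-,\phi_+]$,
\begin{equation}
\label{eq_sign}
\begin{aligned}
Q(\phi)-\bar q&\ge c_0n\nu t-\sqrt n\,\Xi&&\text{if }t\ge0,\\
Q(\phi)-\bar q&\le-c_0n\nu|t|/2+\sqrt n\,\Xi&&\text{if }-c_0\nu/2\le t\le0 .
\end{aligned}
\end{equation}

Let $\hat t=\log(\hat\phi/\phi_0)$ and $t_1=2\Xi/(c_0\nu\sqrt n)$. By Markov's inequality, $t_1\le c_0\nu/2$ outside an event of probability $C/(\nu^4n)$. Suppose this bound holds. The first line of \eqref{eq_sign} gives $\hat t\le t_1$. Either $\phi_0e^{-t_1}<\phi_-$, or the second line gives $Q(\phi_0e^{-t_1})\le\bar q$. In both cases $\hat t\ge-t_1$. Thus $|\hat t|\le t_1$.

Now condition on $y$ and the auxiliary draws. The vectors $W(\hat\phi)+\tau Z$ and $W(\phi_0)+\tau Z$ are Gaussian with the same covariance $\tau^2\mathbb I_n$. By \eqref{eq_lip}, their laws are within $\sqrt n|\hat t|/\tau$ in total variation. Averaging gives
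\begin{equation}
\label{eq_smooth}
\TV\Big(\mathrm{Law}\big(W(\hat\phi)+\tau Z\big),\mathrm{Law}(\eta+\varepsilon+\tau Z)\Big)\le\E\min\{1,\sqrt n|\hat t|/\tau\}.
\end{equation}
The result follows because $\E\Xi\le C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_ci}]
\emph{Coverage.} By Lemma~\ref{lm_peak} and a union bound over the points of $\mathcal G_0$ above $\phi_0$, we have $\PP(\underline\phi>\phi_0)\le\gamma/6$. Also $Q(\phi_0)=\|M\varepsilon\|^2$, so $\PP(\phi_0\notin\mathcal C)\le\gamma/2$. Finally, $c_v^\top W(\phi_0)-v^\top\beta_0=c_v^\top\varepsilon$, which exceeds $k_v$ in absolute value with probability $\gamma/2$.

\emph{Length.} With probability at least $1-\delta$ we have $\Xi\le C$, and we work on this event. Chebyshev's inequality gives $|q(u)-\bar q|\le C\sqrt{n/\min(u,1-u)}$. Since $|\mathcal G_0|\le1+Ln^{1/5}$, the threshold defining $\underline\phi$ is at least $\bar q-Cn^{3/5}$.

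We claim that $\underline\phi\ge\phi_0e^{-c_0\nu/2}$. This is clear if $\phi_-$ exceeds the right side. Otherwise, the assumption on $\nu$ ensures that some point $\phi\in\mathcal G_0$ has $t\in[-c_0\nu/2,-c_0\nu/4]$. At that point, \eqref{eq_sign} gives
\[
Q(\phi)-\bar q\le-c_0^2\nu^2n/8+C\sqrt n .
\]
This is below the threshold when $\nu n^{1/5}$ is large enough, which proves the claim.

Every $\phi\in\mathcal C$ therefore falls under one of the two cases of \eqref{eq_sign}. It also satisfies $|Q(\phi)-\bar q|\le C\sqrt n$, and so $|t|\le C/(\nu\sqrt n)$. By \eqref{eq_lip},
\[
\mathrm{length}(J_v)\le2k_v+\frac{C\|c_v\|_1}{\nu\sqrt n}\le\frac{C\|c_v\|}\nu .
\]
Here we used $k_v\le C\|c_v\|$, which follows from Chebyshev's inequality. It remains to note that $\|c_v\|^2=v^\top(X^\top X)^{-1}v$.

\emph{Lower bound.} Let $\epsilon=\gamma/\sqrt{1+\phi_+/4}$ and $\beta_1=\beta_0+\epsilon(X^\top X)^{-1}v/\|c_v\|$. Then $\|X(\beta_1-\beta_0)\|=\epsilon$, so by Lemma~\ref{lm_tv} the two laws are within $\gamma$ in total variation. Under $\beta_0$, a valid interval thus contains both $v^\top\beta_0$ and $v^\top\beta_1$ with probability at least $1-3\gamma$. These two points are $\epsilon\|c_v\|$ apart.
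\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_black}]
The condition $\rho\le c\nu_\cV^2$ allows us to assume that $n$ exceeds any given constant. Choose $\phi^*\in\mathcal G_1$ with $|\log(\phi^*/\phi_0)|\le1/n$. Under $P_{\eta,\phi^*}$, the vector $W_\cT(\phi^*)$ has the law of $\eta_\cT+\varepsilon_\cT$. By Lemma~\ref{lm_tv}, under the true law we therefore have $\|f_{\phi^*}-\eta\|_\cV\le r$ outside an event of probability $\delta_r+n^{-1/2}$.

Condition on the training half, including its auxiliary draws. On $\cV$, put $Y(\phi)=W(\phi)-\E W(\phi)$ and $d_{\phi,\phi'}=\E W(\phi)-f_{\phi'}$. The vectors $d_{\phi,\phi'}$ are now fixed. The $Y_i(\phi)$ are independent and centered, with $|Y_i(\phi)|\le|\varepsilon_i|+2L$. We apply Bernstein's inequality with a union bound over $\mathcal G_1^2$, and Lemma~\ref{lm_fluct} with $M$ the identity. With probability at least $1-\delta/2$, for all $\phi,\phi'\in\mathcal G_1$,
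\begin{gather*}
|\langle Y(\phi),d_{\phi,\phi'}\rangle_\cV|\le\kappa\|d_{\phi,\phi'}\|_\cV,\qquad\kappa=C\log n/\sqrt n,\\
\big|\|Y(\phi)\|_\cV^2-\E\|Y(\phi)\|_\cV^2\big|\le C/\sqrt n .
\end{gather*}
Expanding the square in \eqref{eq_phitilde} gives
\[
-\kappa^2\le R(\phi)-\|Y(\phi)\|_\cV^2\le2\|d_{\phi,\phi^*}\|_\cV^2+\kappa^2 ,
\]
and $\|d_{\phi,\phi^*}\|_\cV\le r+|t|$ by Theorem~\ref{thm_exact}. With Lemma~\ref{lm_law}, there is a constant $C_1\ge c_0$ such that
\begin{align*}
R(\phi)-\pi^2/3&\ge c_0\nu_\cV t-C_1\rho&&\text{if }t\ge0,\\
R(\phi)-\pi^2/3&\le-c_0\nu_\cV|t|+4t^2+C_1\rho&&\text{if }t\le0 .
\end{align*}

Put $t_2=C_1\rho/(c_0\nu_\cV)$ and $\tilde t=\log(\tilde\phi/\phi_0)$. The first line gives $\tilde t\le t_2$. If $c$ is small enough, then $3t_2\le c_0\nu_\cV/8$, so the right side of the second line is nonpositive for $t\in[-3t_2,-2t_2]$. This interval has length at least $1/n$. It therefore contains a grid point, unless $\phi_->\phi_0e^{-3t_2}$. In either case $\tilde t\ge-3t_2$, which proves the first bound.

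Let $\tilde d=\E W(\phi)|_{\phi=\tilde\phi}-\tilde f$ and $d^*=d_{\tilde\phi,\phi^*}$. The minimizing property of $\tilde f$ gives
\[
\|\tilde d\|_\cV^2-2\kappa\|\tilde d\|_\cV\le\|d^*\|_\cV^2+2\kappa\|d^*\|_\cV ,
\]
and hence $\|\tilde d\|_\cV\le\|d^*\|_\cV+2\kappa$. Therefore $\|\tilde f-\eta\|_\cV\le r+2|\tilde t|+2\kappa$, which is the second bound. The statement on total variation follows from \eqref{eq_smooth}, which holds for any estimator of the precision.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_lasso}]
By Theorem~\ref{thm_exact}, $\varepsilon=W(\phi_0)-X\beta_0$ is independent of $X$. We have $\|\varepsilon\|^2\le4n$ with probability at least $1-C/n$, and given $\varepsilon$ the vector $X^\top\varepsilon$ is Gaussian. So for $A$ large, $\|X^\top\varepsilon\|_\infty\le n\lambda/2$ with any prescribed probability. We work on this event and on that of Theorem~\ref{thm_rwy}.

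Fix $\phi\in[\phi_-,\phi_+]$. Put $u=\hat\beta(\phi)-\beta_0$ and $x=\|Xu\|/\sqrt n$. The optimality conditions of the Lasso and \eqref{eq_lip} give
\[
x^2\le|t|x+\tfrac\lambda2\|u\|_1+\lambda\big(\|\beta_0\|_1-\|\hat\beta(\phi)\|_1\big).
\]
It follows that
\[
x^2+\lambda\|u\|_1\le\varrho^2,\qquad\text{where }\varrho^2=t^2+4\lambda\sqrt{s^*}\|u\|.
\]
Theorem~\ref{thm_rwy} now gives $\|u\|\le C(\varrho+\varrho^2)$. Since $|t|\le L$ and $\lambda\sqrt{s^*}$ is small, we obtain, simultaneously for all $\phi$,
\begin{equation}
\label{eq_lasso}
\|\hat\beta(\phi)-\beta_0\|\le C\big(\lambda\sqrt{s^*}+|t|\big).
\end{equation}
Taking $t=0$ proves the first claim.

For the second, apply the first claim on $\cT$ and Markov's inequality to the design on $\cV$. This shows that $r^2=Cs^*\log p/n$ makes $\delta_r$ as small as we wish, on average over the design.

Put $B=1+\|\beta_0\|$. Each $\eta_i$ is centered Gaussian with standard deviation at most $CB$, so $\E\mu_i(1-\mu_i)\ge c/B$. By Chebyshev's inequality, $\nu_\cV\ge c/B$ outside an event of probability $CB/n$. Theorem~\ref{thm_black}, applied conditionally on the design, gives
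\[
|\tilde t|\le CB(r^2+n^{-1/2})\le C(r+B/\sqrt n),
\]
because $Br\le C$. Substituting this into \eqref{eq_lasso} completes the proof.
\end{proof}

\subsection{Proofs of the lemmas}
\label{sc_lemmas}

\begin{proof}[Proof of Lemma~\ref{lm_law}]
Put $a=\mu\phi_0$, $\Delta=\phi-\phi_0$ and $y_u=ye^u/(1-y+ye^u)$. The variable $z=\logit y$ has density proportional to $e^{az}(1+e^z)^{-\phi_0}$. Also $\logit y_u=z+u$ and $1-y+ye^u=(1+e^{z+u})/(1+e^z)$. Shifting $z$ by $u$ gives, for bounded $H$,
\begin{equation}
\label{eq_key}
\E\big[H(y_u)(1-y+ye^u)^{-\phi}\big]=e^{-au}\,\E\big[H(y)(1-y+ye^{-u})^{\Delta}\big].
\end{equation}
For $u\ge0$, define
\[
S(u)=\E(1-y+ye^u)^{-\phi},\qquad m(u)=\frac{\E[y_u(1-y+ye^u)^{-\phi}]}{S(u)} .
\]
Then $S'=-\phi mS$ and $m(0)=\mu$. By \eqref{eq_key}, $m(u)$ is the mean of $y$ under the Beta law tilted by $(1-y+ye^{-u})^\Delta$. Differentiating, and writing $\Cov_u$ for covariance under the tilted law,
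\begin{equation}
\label{eq_mprime}
m'(u)=-\Delta\Cov_u(y,y_{-u}).
\end{equation}
The covariance is positive, because $y_{-u}$ is increasing in $y$.

\emph{The distribution function.} By \eqref{eq_W},
\[
\PP(D>\phi u\mid y,I=0)=(1-y+ye^u)^{-\phi-1}.
\]
Multiplying by $1-y$ and taking expectations gives
\[
\PP(I=0,D>\phi u)=S(u)\{1-m(u)\}.
\]
Fix $x<0$ and put $\varrho=e^{-x}-1$. The event $\{W\le x\}$ equals $\{I=0,D\ge\varrho E'\}$. Let $J=\int_0^\infty(\phi/\varrho)e^{-\phi u/\varrho}S(u)\,du$, and let $\bar m_\varrho$ be the average of $m$ under the density on $(0,\infty)$ proportional to $e^{-\phi u/\varrho}S(u)$. Integrating over $E'$ gives $\PP(W\le x)=J(1-\bar m_\varrho)$. Integration by parts gives $J=1-\varrho J\bar m_\varrho$. Hence
\[
\PP(W\le x)=\frac{1-\bar m_\varrho}{1+\varrho\bar m_\varrho}=\sigma\big(x-\logit\bar m_\varrho\big).
\]

So $h(x)=\logit\bar m_\varrho$ for $x<0$, and this tends to $\eta$ as $x\uparrow0$. The averaging density increases stochastically with $\varrho$, and $\varrho$ decreases in $x$. Together with \eqref{eq_mprime}, this gives the stated monotonicity on $(-\infty,0]$. Replacing $y$ by $1-y$ changes the signs of $\eta$ and $W$, which gives the result on $[0,\infty)$.

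\emph{The variance.} By symmetry, assume $\mu\le1/2$. Let $u\in[0,1]$. The map $y\mapsto y_{-u}$ has slope at least $e^{-1}$, and the tilted law has density at least $e^{-|\Delta|}$ with respect to the Beta law. Writing the covariance with two independent copies, we get
\[
\Cov_u(y,y_{-u})\ge e^{-1-2|\Delta|}\Var y=e^{-1-2|\Delta|}\frac{\mu(1-\mu)}{1+\phi_0}.
\]
Thus $m(u)-\mu$ has constant sign, and $|m(u)-\mu|\ge c|t|\mu$ for $u\ge1$.

Take $\varrho=1$, which corresponds to $x=-\log2$. Since $e^{-\phi u}\le S(u)\le1$, the averaging density gives mass at least $e^{-2\phi}/2$ to $[1,\infty)$. So $|\bar m_1-\mu|\ge c|t|\mu$. As $|t|\le L$,
\[
|h(0)-h(-\log2)|\ge|\log(\bar m_1/\mu)|\ge c|t| .
\]

The variable $\zeta=W-h(W)$ is the logit of the distribution function of $W$, evaluated at $W$. It is therefore standard logistic and increasing in $W$. The variance of $W$ is finite by \eqref{eq_lip}, whose proof does not use this lemma. For two independent copies,
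\[
\Var W-\frac{\pi^2}3=\frac12\,\E\Big[\{h(W_1)-h(W_2)\}\{(W_1-W_2)+(\zeta_1-\zeta_2)\}\Big].
\]
The integrand always has the sign of $t$ or vanishes. On $\{W_1\ge0,\ W_2\le-\log2\}$, its absolute value is at least $c|t|$. We have $\PP(W\ge0)=\mu$. Since $D\ge\phi E/(\phi+1)$,
\[
\PP(W\le-\log2)=\PP(I=0,D\ge E')\ge(1-\mu)\frac{\phi}{2\phi+1}.
\]
The variance bound follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm_peak}]
By Lemma~\ref{lm_law}, the map $\zeta_i(x)=x-h_i(x)$ is increasing and $1$-Lipschitz, and $\zeta_i(W_i)$ is standard logistic. So $W_i$ has a density $f_i$. For a Borel set $A$ of Lebesgue measure $2x$, the set $\zeta_i(A)$ has measure at most $2x$, and therefore
\[
\PP(W_i\in A)=\PP(\varepsilon_i\in\zeta_i(A))\le\PP(|\varepsilon_i|\le x).
\]
Let $W_i^*$ be independent variables with densities $f_i^*$. The last display shows that $|W_i^*|$ is stochastically larger than $|\varepsilon_i|$.

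The set $\mathcal B=\{w:\|Mw\|\le r\}$ is a countable intersection of symmetric slabs. Applying Theorem~\ref{thm_bll} to the $f_i$ and to the indicators of finitely many slabs, and passing to the limit, gives $\PP(W\in\mathcal B)\le\PP(W^*\in\mathcal B)$.

We now replace $W_i^*$ by $\varepsilon_i$ one coordinate at a time, following the peakedness argument of \cite{kanter1977}. At each step, the other coordinates are independent mixtures of uniform laws on symmetric intervals. Given these intervals, the probability of $\mathcal B$ is an even function of the $i$th coordinate, and it is log-concave by Pr\'ekopa's theorem. It is thus nonincreasing in the absolute value of that coordinate. Hence no replacement decreases the probability of $\mathcal B$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm_fluct}]
Let $(U_i,V_i)$ be independent pairs with fourth moments bounded by a constant, and let $\bar U,\bar V$ be the centered vectors. Up to a constant, $U^\top MV$ equals
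\[
(\E U)^\top M\bar V+\bar U^\top M\,\E V+\sum_iM_{ii}\bar U_i\bar V_i+\sum_{i\ne j}M_{ij}\bar U_i\bar V_j .
\]
The operator norm of $M$ is at most one and $\sum_{i,j}M_{ij}^2\le n$. So each of the four terms has variance at most $Cn$.

Apply this to $Y(0)^\top MY(0)$ and to $Y(s)^\top MY'(s)$. Since
\[
\|MY(t)\|^2=\|MY(0)\|^2+2\int_0^tY(s)^\top MY'(s)\,ds,
\]
the result follows from Minkowski's integral inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm_deconv}]
Let $\mathcal F$ be a primitive of $F$ on $\mathcal S$. It satisfies $|\mathcal F(w+i\theta)|\le C(1+|w|)$, and it has limits $\mathcal F(w\pm i\pi)$ along vertical segments. For $\pi/2\le\pi'<\pi$, integrate
\[
\frac{\mathcal F(z)}{4\sinh^2\{(z-\eta)/2\}}
\]
counterclockwise around the strip $|\operatorname{Im}z|\le\pi'$. The only pole is at $\eta$, and its residue is $F(\eta)$.

On the two boundary lines, the reciprocal of the denominator is at most $2\ell(w-\eta)$ in modulus. It tends to $-\ell(w-\eta)$ as $\pi'\uparrow\pi$. Dominated convergence gives
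\[
2\pi iF(\eta)=\int\ell(w-\eta)\{\mathcal F(w+i\pi)-\mathcal F(w-i\pi)\}\,dw .
\]
The difference in braces equals $i\int_{-\pi}^\pi F(w+i\theta)\,d\theta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm_tv}]
Let $a=\mu\phi$ and $b=(1-\mu)\phi$. The trigamma function satisfies $1/x\le\psi_1(x)\le1/x+1/x^2$. Hence the Fisher information of one observation about $\log\phi$ is
\[
a^2\psi_1(a)+b^2\psi_1(b)-\phi^2\psi_1(\phi)\le2,
\]
and its information about $\eta$ is
\[
(ab/\phi)^2\{\psi_1(a)+\psi_1(b)\}\le1+ab/\phi\le1+\phi/4 .
\]
Along a smooth path of densities $p_s$ with Fisher information $\mathcal I_s$,
\[
\TV(p_0,p_1)\le\|\sqrt{p_0}-\sqrt{p_1}\|_{L^2}\le\frac12\int_0^1\sqrt{\mathcal I_s}\,ds .
\]
Apply this to straight paths in $\log\phi$ and in $\eta$.
\end{proof}

\end{document}
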